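\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{An elementary proof of null controllability for the singular heat
equation with a memory kernel decaying exponentially at the final time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Allal, Fragnelli and Salhi: the heat
equation on $(0,1)$ with potential $\mu/x^2$, $\mu\le 1/4$, and a memory term
is null controllable at time $T$ if the kernel decays fast enough as
$t\to T$. We first damp the equation without memory by an explicit piecewise
constant control, obtained from Lagrange interpolation. We then apply this
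control repeatedly to the equation with memory and conclude by Gronwall's
lemma. Carleman estimates and Kakutani's theorem are not needed. It is enough
that the control region $\omega$ have positive measure and that the kernel be
$O(e^{-M/(T-t)})$ for a sufficiently large constant $M=M(\mu,\omega)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the control system
\begin{equation}\label{problem}
\begin{cases}
\displaystyle y_t-y_{xx}-\frac{\mu}{x^2}\,y
   =\int_0^t a(t,s,x)\,y(s,x)\,ds+1_\omega u, & (t,x)\in Q,\\[2mm]
y(t,0)=y(t,1)=0, & t\in(0,T),\\
y(0,x)=y_0(x), & x\in(0,1),
\end{cases}
\end{equation}
in $Q:=(0,T)\times(0,1)$. Throughout, $T>0$, $\mu\le 1/4$,
$a\in L^\infty((0,T)\times Q)$, and $\omega\subset(0,1)$ is a measurable set
of positive measure. The system is null controllable if every
$y_0\in L^2(0,1)$ can be steered to $y(T)=0$ by some $u\in L^2(Q)$.

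Integral terms of this kind model materials whose response depends on their
past, see \cite{Pruss}, and they are usually an obstacle to control. Already
for $\mu=0$, null controllability fails for nonzero constant kernels
\cite{GI,ZG}. It also fails for every smooth kernel such that
$a(T,0,x_0)\neq0$ at some point $x_0\in(0,1)\setminus\overline\omega$
\cite{SV}. Positive results have been obtained by moving the control region
\cite{CZZ} or, as in the work of Tao and Gao \cite{TG}, by requiring the
kernel to vanish exponentially at $t=T$.

As for the potential, the bound $\mu\le1/4$ comes from Hardy's inequality
\cite{VazZua}. When $a=0$ and $\omega$ is open, null controllability in this
range was proved by Carleman estimates in \cite{VanZua}; see also
\cite{Erv,Van}.

The two effects were combined by Allal, Fragnelli and Salhi
\cite[Theorems 3.1 and 3.2]{AFS}. They showed that \eqref{problem} is null
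controllable if $\omega$ is open and
\begin{equation}\label{oldcond}
e^{\sigma/(T-t)^k}a\in L^\infty((0,T)\times Q),
\end{equation}
where $k>2$ and $\sigma>0$ are determined by their Carleman weights. Their
proof follows the scheme of \cite{TG}. From the boundary Carleman estimate of
\cite{Van} they derive an interior one, and then one whose weights are bounded
at $t=0$. They solve a weighted variational problem to control the equation
with a source, and they recover the memory term by compactness and Kakutani's
theorem.

Our purpose is to prove their result by a direct construction. Apart from
standard well-posedness theory, we use only the eigenfunction basis of the
singular operator and the leading asymptotics of Bessel functions. No
controllability or observability result is assumed. The proof allows $\omega$
to be measurable, and it replaces \eqref{oldcond} by the weaker condition
$e^{M/(T-t)}a\in L^\infty$, for a sufficiently large $M=M(\mu,\omega)$.

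The idea is as follows. Without memory, a control of relative size $e^{bN}$
reduces the state by the factor $e^{-2bN}$ in a time of order $1/N$. We apply
such controls to \eqref{problem} one after the other, doubling $N$ each time.
The gain of one step then pays for the cost of the next, and the decay of $a$
keeps the error due to the memory of the same order as that gain. Hence the
control is bounded by a constant times the running maximum of the norm of the
state, and Gronwall's lemma applies.

The ingredients have well-known sources. Alternating control of low modes with
free decay is the method of Lebeau and Robbiano \cite{LR}. The low modes are
treated by the moment method of Fattorini and Russell \cite{FR}, with a form of
the distributed control that goes back to Lagnese \cite{Lag}; see \cite{LL} for
the moment method with Bessel eigenfunctions and a measurable control region.
Lemma \ref{lem:bi} is an explicit version of an argument in Marbach's notes
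\cite[Section 1.3]{Mar}, where the finite moment problem for the heat equation
is estimated through Gautschi's bound \cite{Gau} for inverse Vandermonde
matrices. Correcting on each time interval the error made by a source on the
previous one is the idea of Liu, Takahashi and Tucsnak \cite{LTT}; see also
\cite[Section 3]{Mar}. What we add is that a single iteration, run on
\eqref{problem} itself and closed by the running maximum, handles the high
modes and the memory together.

Section \ref{sec:nomem} constructs the control for one step, and Section
\ref{sec:mem} carries out the iteration.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the
scalar product of $H:=L^2(0,1)$. The letter $C$ stands for positive constants
that depend only on $\mu$ and $\omega$ in Section \ref{sec:nomem}, and also on
$T$ and $a$ in Section \ref{sec:mem}.

\section{The singular heat equation without memory}\label{sec:nomem}

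\subsection{Functional setting and well-posedness}

Let $H_0^{1,\mu}(0,1)\subset H$ be the completion of $C_c^\infty(0,1)$ for the
norm
\[
\|y\|_\mu:=\Big(\int_0^1\Big(y_x^2-\mu\frac{y^2}{x^2}\Big)dx\Big)^{1/2},
\]
and let $A=-\partial_{xx}-\mu/x^2$ be the self-adjoint operator in $H$ with
this form domain \cite{VazZua}. Put $\nu:=\sqrt{1/4-\mu}$, and let
$\rho_1<\rho_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$.
We recall two classical facts. First, for every $\mu\le1/4$ the space $H$ has
an orthonormal basis $(\phi_n)_{n\ge1}$ with
\begin{equation}\label{basis}
\phi_n(x)=\mathrm{const}\cdot\sqrt x\,J_\nu(\rho_nx),\qquad
A\phi_n=\lambda_n\phi_n,\qquad \lambda_n:=\rho_n^2 .
\end{equation}
This is the Fourier--Bessel basis; see \cite{MV} and
\cite[Chapter XVIII]{Wat}. Second, by \cite[\S7.21 and \S15.53]{Wat}, as
$r\to\infty$ and $n\to\infty$,
\begin{equation}\label{asym}
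F(r):=\sqrt{\frac{\pi r}{2}}\,J_\nu(r)
=\cos\Big(r-\frac{\nu\pi}{2}-\frac\pi4\Big)+o(1),
\qquad \rho_{n+1}-\rho_n\to\pi .
\end{equation}

Let $S(t):=e^{-tA}$, a semigroup of contractions. For $y_0\in H$ and
$f\in L^2(Q)$, the solution of $y_t+Ay=f$, $y(0)=y_0$, is
\begin{equation}\label{duhamel}
y(t)=S(t)y_0+\int_0^tS(t-s)f(s)\,ds .
\end{equation}
It belongs to
\[
\mathcal W:=C([0,T];H)\cap L^2\big(0,T;H_0^{1,\mu}(0,1)\big)
\]
and, when $y_0\in H_0^{1,\mu}(0,1)$, to
\[
\mathcal Z:=H^1(0,T;H)\cap L^2(0,T;D(A))\cap C\big([0,T];H_0^{1,\mu}(0,1)\big).
\]
To check this standard regularity, square the equation
$y_n'+\lambda_ny_n=f_n$ for the $n$-th Fourier coefficient and integrate:
\[
\lambda_ny_n(t)^2+\int_0^t\big((y_n')^2+\lambda_n^2y_n^2\big)\,ds
=\lambda_ny_n(0)^2+\int_0^tf_n^2\,ds .
\]
Taking suprema in $t$ and summing over $n$ gives $y\in\mathcal Z$ for
$y_0\in H_0^{1,\mu}(0,1)$. Dividing first by $\lambda_n$ gives
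$y\in\mathcal W$ for $y_0\in H$.

\subsection{Spectral estimates and a finite moment problem}

The potential and the control region enter the construction only through the
next lemma. We set $\rho_0=\lambda_0:=0$.

\begin{lemma}\label{lem:spec}
There is $c=c(\mu,\omega)\in(0,1)$ such that, for all integers $0\le m<n$,
\begin{equation}\label{spec}
c\,(n^2-m^2)\le\lambda_n-\lambda_m\le c^{-1}(n^2-m^2),
\qquad \int_\omega\phi_n^2\,dx\ge c .
\end{equation}
\end{lemma}

\begin{proof}
The differences $\rho_{n+1}-\rho_n$, $n\ge0$, are positive and tend to $\pi$,
so they lie in some interval $[\delta,1/\delta]$. Hence so do
$(\rho_n-\rho_m)/(n-m)$ and $(\rho_n+\rho_m)/(n+m)$. Multiplying these two
quotients gives the bounds on $\lambda_n-\lambda_m$.

The function $F$ is bounded on $(0,\infty)$. By \eqref{asym}, dominated
convergence and the Riemann--Lebesgue lemma,
$\int_EF(\rho_nx)^2dx\to|E|/2$ for every measurable $E\subset(0,1)$. Therefore
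\[
\int_\omega\phi_n^2\,dx
=\frac{\int_\omega F(\rho_nx)^2\,dx}{\int_0^1F(\rho_nx)^2\,dx}
\longrightarrow|\omega|>0 .
\]
Each term of this sequence is positive, because $\phi_n$ has finitely many
zeros. So its infimum is positive.
\end{proof}

\begin{lemma}\label{lem:bi}
For every integer $N\ge1$ there are step functions $q_1,\dots,q_N$ on
$[0,1/N]$ such that, for $1\le m,n\le N$,
\begin{equation}\label{bi}
\int_0^{1/N}q_n(t)\,e^{-\lambda_mt}\,dt=\delta_{nm},
\qquad |q_n|\le e^{CN}.
\end{equation}
\end{lemma}

\begin{proof}
The indices $m,n$ range over $\{1,\dots,N\}$. Set $h:=N^{-2}$,
$\xi_n:=e^{-\lambda_nh}$ and $I_n:=\int_0^he^{-\lambda_nt}dt$, and expand the
Lagrange polynomials
\[
p_n(\xi):=\prod_{m\ne n}\frac{\xi-\xi_m}{\xi_n-\xi_m}
=\sum_{l=0}^{N-1}p_{nl}\,\xi^l .
\]
Let $q_n$ take the value $p_{nl}/I_n$ between $lh$ and $(l+1)h$, for
$0\le l<N$. Then
\[
\int_0^{1/N}q_n(t)\,e^{-\lambda_mt}\,dt
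=\frac{I_m}{I_n}\sum_{l=0}^{N-1}p_{nl}\,\xi_m^l
=\frac{I_m}{I_n}\,p_n(\xi_m)=\delta_{nm}.
\]

It remains to bound $q_n$. By \eqref{spec} we have $\lambda_nh\le1/c$. With
$\kappa:=ce^{-1/c}$, the mean value theorem and \eqref{spec} then give
\[
I_n\ge\frac{\kappa}{N^2},\qquad
|\xi_n-\xi_m|\ge\kappa\,\frac{|n-m|\,(n+m)}{N^2}.
\]
Moreover,
\[
\prod_{m\ne n}|n-m|=(n-1)!\,(N-n)!\ge\frac{(N-1)!}{2^{N-1}},
\qquad \prod_{m\ne n}(n+m)\ge(N-1)! .
\]
Since $0<\xi_m<1$, the coefficients of $\prod_{m\ne n}(\xi-\xi_m)$ have
modulus at most $2^{N-1}$. Using $N^{N-1}/(N-1)!\le e^N$, we obtain
\[
|q_n|\le\frac{N^2}{\kappa}\Big(\frac4\kappa\Big)^{N-1}
\Big(\frac{N^{N-1}}{(N-1)!}\Big)^2\le e^{CN}. \qedhere
\]
\end{proof}

\subsection{A damping control}

We now cancel the first $N$ modes and let the remaining ones decay.

\begin{proposition}\label{prop:step}
There are $b>0$ and $L>1$, depending only on $\mu$ and $\omega$, with the
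following property. For every integer $N\ge1$ and every $w\in H$ there is a
piecewise constant $v:[0,L/N]\to H$ such that $v$ and the solution of
$z_t+Az=1_\omega v$, $z(0)=w$, satisfy
\begin{equation}\label{step}
\sup_t\|v(t)\|\le e^{bN}\|w\|,\qquad \|z(L/N)\|\le e^{-2bN}\|w\| .
\end{equation}
\end{proposition}

\begin{proof}
Set $v(t):=0$ for $t>1/N$ and
\[
v(t):=-\sum_{n=1}^N
\frac{e^{-\lambda_n/N}\langle w,\phi_n\rangle}{\int_\omega\phi_n^2\,dx}\;
q_n\Big(\frac1N-t\Big)\,\phi_n,\qquad 0\le t\le\frac1N .
\]
The $\phi_n$ are orthonormal, so Lemmas \ref{lem:spec} and \ref{lem:bi} give
$\|v(t)\|\le c^{-1}e^{CN}\|w\|$. This is the first bound, with
$b:=C+\log(1/c)$.

For $m\le N$, \eqref{duhamel} and \eqref{bi} yield
\[
\langle z(1/N),\phi_m\rangle
=e^{-\lambda_m/N}\langle w,\phi_m\rangle
-\sum_{n=1}^Ne^{-\lambda_n/N}\langle w,\phi_n\rangle\,
\frac{\int_\omega\phi_n\phi_m\,dx}{\int_\omega\phi_n^2\,dx}\,\delta_{nm}=0 .
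\]
Thus $z(1/N)$ contains only modes with $\lambda_n\ge cN^2$. Also
$\|z(1/N)\|\le2e^{bN}\|w\|$, by \eqref{duhamel}. Since the control vanishes
after time $1/N$,
\[
\|z(L/N)\|\le2\,e^{bN-c(L-1)N}\|w\| .
\]
The choice $L:=1+(3b+1)/c$ gives the second bound, because $2e^{-N}\le1$.
\end{proof}

\section{The singular heat equation with memory}\label{sec:mem}

For a continuous $H$-valued function $y$ we write
\[
(Ky)(t):=\int_0^ta(t,s,\cdot)\,y(s)\,ds,\qquad
y^*(t):=\max_{0\le s\le t}\|y(s)\| .
\]
By \eqref{duhamel}, problem \eqref{problem} takes the form
\begin{equation}\label{mild}
y(t)=S(t)y_0+\int_0^tS(t-s)\big((Ky)(s)+1_\omega u(s)\big)\,ds .
\end{equation}
We first record its well-posedness on every initial time interval.

\begin{proposition}\label{prop:wp}
Let $0<\tau\le T$, $y_0\in H$ and $u\in L^2(0,\tau;H)$. Then \eqref{mild} has
exactly one solution $y\in C([0,\tau];H)$. For $\tau=T$ it belongs to
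$\mathcal W$, and to $\mathcal Z$ if $y_0\in H_0^{1,\mu}(0,1)$.
\end{proposition}

\begin{proof}
We have $\|(Ky)(t)\|\le T\|a\|_\infty\,y^*(t)$ for a.e.\ $t$. So the
right-hand side of \eqref{mild} is a contraction for the norm
$\max_te^{-\beta t}\|y(t)\|$ as soon as $\beta>T\|a\|_\infty$. The regularity
is that of \eqref{duhamel} with $f=Ky+1_\omega u\in L^2(Q)$.
\end{proof}

By uniqueness, extending a control to a longer interval does not change the
solution on the shorter one. We may therefore choose the control step by step
in terms of the state already reached.

With $b$ and $L$ as in Proposition \ref{prop:step}, our assumption on the
kernel is
\begin{equation}\label{cond}
\alpha:=\big\|e^{M/(T-t)}a\big\|_{L^\infty((0,T)\times Q)}<\infty,
\qquad\text{where } M:=4bL .
\end{equation}

\begin{remark}
The constant $M$ depends only on $\mu$ and $\omega$, and $\alpha$ need not be
small. The counterexamples recalled in Section \ref{sec:intro} show that some
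restriction on $a$ is necessary. We do not claim that \eqref{cond} is optimal.
\end{remark}

\begin{theorem}\label{thm:main}
Let $\mu\le1/4$, let $\omega\subset(0,1)$ have positive measure, and let $a$
satisfy \eqref{cond}. For every $y_0\in L^2(0,1)$ there is a control
$u\in L^\infty(0,T;H)$, of norm at most $C\|y_0\|$, for which the solution of
\eqref{problem} satisfies $y(T)=0$.
\end{theorem}

\begin{proof}
Put $t_j:=T-2L\,2^{-j}$, so that $t_{j+1}-t_j=L/2^j$, and let $j_0$ be the
least nonnegative integer with $t_{j_0}>0$. Take $u:=0$ on $[0,t_{j_0})$.
Suppose that $j\ge j_0$ and that $u$ is defined on $[0,t_j)$, so that $y$ is
known on $[0,t_j]$. Let $v_j$ and $z_j$ be given by Proposition
\ref{prop:step} for $N=2^j$ and $w=y(t_j)$, and set
\[
u(t):=v_j(t-t_j),\qquad t_j\le t<t_{j+1}.
\]
This defines $u$ and $y$ on $[0,T)$, and
\begin{equation}\label{cost}
\|u(t)\|\le e^{b2^j}\|y(t_j)\|,\qquad t_j\le t<t_{j+1},\quad j\ge j_0 .
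\end{equation}

Duhamel's formula on $[t_j,t_{j+1}]$ reads
\[
y(t_{j+1})=z_j(L/2^j)+\int_{t_j}^{t_{j+1}}S(t_{j+1}-t)\,(Ky)(t)\,dt .
\]
By \eqref{step}, the first term has norm at most $e^{-b2^{j+1}}\|y(t_j)\|$. In
the integral we have $M/(T-t)\ge b2^{j+1}$, so \eqref{cond} gives
$\|(Ky)(t)\|\le\alpha Te^{-b2^{j+1}}y^*(t_{j+1})$ for a.e.\ $t$. Adding the
two bounds and shifting the index, we find
\begin{equation}\label{gain}
\|y(t_j)\|\le(1+\alpha T^2)\,e^{-b2^j}\,y^*(t_j),\qquad j>j_0 .
\end{equation}

For $j>j_0$ the exponentials in \eqref{cost} and \eqref{gain} cancel, while for
$j=j_0$ the factor in \eqref{cost} is a fixed constant. Hence
\begin{equation}\label{feedback}
\|u(t)\|\le C\,y^*(t),\qquad 0\le t<T .
\end{equation}
The memory term obeys a bound of the same form, so \eqref{mild} implies
\[
y^*(t)\le\|y_0\|+C\int_0^ty^*(s)\,ds,\qquad 0\le t<T .
\]
As $y^*$ is continuous on $[0,T)$, Gronwall's lemma gives
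$y^*(t)\le e^{CT}\|y_0\|$ there. By \eqref{feedback}, $u$ has the stated
bound. Proposition \ref{prop:wp} with $\tau=T$ now shows that $y$ is continuous
up to $T$, and \eqref{gain} gives $y(T)=\lim_jy(t_j)=0$.
\end{proof}

The theorems of Allal, Fragnelli and Salhi follow at once.

\begin{theorem}\label{thm:afs}
Let $\mu\le1/4$, let $\omega\subset(0,1)$ have positive measure, and let $a$
satisfy \eqref{oldcond} for some $\sigma>0$ and some $k>1$. For every
$y_0\in L^2(0,1)$ there is $u\in L^2(Q)$ for which the solution
$y\in\mathcal W$ of \eqref{problem} satisfies $y(T)=0$. If
$y_0\in H_0^{1,\mu}(0,1)$, then $y\in\mathcal Z$.
\end{theorem}

\begin{proof}
Since $k>1$, the function $r\mapsto M/r-\sigma/r^k$ is bounded above on
$(0,T]$. So \eqref{oldcond} implies \eqref{cond}, and Theorem \ref{thm:main}
and Proposition \ref{prop:wp} apply.
\end{proof}

In the notation of \cite{AFS}, the hypothesis made there is \eqref{oldcond}
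with $k=1+2/\gamma>2$ and $\sigma=4^ks\mathfrak{c}d/T^k>0$, and $\omega$ is a
nonempty open set. Theorem \ref{thm:afs} therefore contains
\cite[Theorems 3.1 and 3.2]{AFS} for every choice of these parameters,
including the critical case $\mu=1/4$.

\end{document}
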